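# Mixtures of AR(1) Components: No Bad Local Maxima, Global Convergence of EM, and Its Iteration Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Gaussian log-likelihood of a sum of latent AR(1) components is not concave in the component variances. Likelihood theory for the model concerns a global optimizer, whereas EM only searches locally. We connect the two for a single series of length $T$ and a sieve of $K$ poles. We prove: (i) there are *no bad local maxima*: with high probability, every stationary point is within Kullback–Leibler divergence $O(\log^2T)$ of the law of the whole sample, for any number of poles, without separation, and with poles as close as $T^{-5}$ to the unit root; (ii) EM reaches this accuracy from *every* positive starting value; (iii) from a diffuse start on a fine grid, $KT/\log T$ iterations suffice for any mixing distribution, long memory included, while order $KT/\log^3T$ are necessary even for finite mixtures; and (iv) in any variance components model satisfying a spectral spread condition, with high probability the likelihood is unimodal and EM converges to its maximizer from every positive start. The main tools are a deterministic regret inequality for EM and a global lower bound on the slope of the sample likelihood.

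## 1 Introduction

Adding up AR(1) series with different coefficients is a classical way to describe persistence on several time scales, and in the limit it produces long memory (Granger, 1980). Xu (2025) estimates such mixtures on a grid of poles. That paper shows that a global minimizer of the Whittle criterion is consistent, and that a closed-form EM update increases the Gaussian likelihood. Neither problem is convex. These results therefore leave open whether the fit one actually computes is any good, and how long it takes to compute.

**This paper.** We answer both questions for the exact Gaussian likelihood. The main difficulty is the unit root. A very persistent component is seen through only a few low-frequency coordinates, so no law of large numbers applies to it. Non-global local maxima do occur, with probability bounded away from zero. We show that they are all statistically harmless.

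**Contributions.**

1. **No bad local maxima.** Every stationary point has Kullback–Leibler loss $O_{\mathbb P}(\log^2T/T)$ per observation. The bound is uniform over the grid and over the true mixture, for poles up to $1-T^{-5}$. The consistency theorem of Xu (2025) needs a distance of at least about $T^{-1/10}$ from the unit root.

2. **A guarantee for EM from every start.** EM for variance components satisfies a regret inequality that requires no convexity. It yields a finite-sample bound for the last iterate.

3. **Iteration complexity.** After $M$ steps from a diffuse start, the loss per observation is at most $K/M$ up to a logarithm, until it meets the statistical error. For finite mixtures we prove a lower bound of the same order, again up to a logarithm. So EM needs about $KT$ steps.

4. **Convergence to the maximum likelihood estimator.** For general variance components, a spectral spread condition implies that the stationary point is unique and that EM converges to it. This covers AR(1) sieves with a fixed or slowly shrinking boundary.

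**Scope.** The data are Gaussian with mean zero. The algorithm is EM with the unconstrained M-step, as in Proposition 5.1 of Xu (2025). Our bound for stationary points also holds under the unit-variance constraint, but we do not analyze the constrained iteration.

**Related work.** EM for variance components goes back to Dempster et al. (1977). The general theory of Wu (1983) concerns stationary points and does not address their quality. Zhou et al. (2019) prove convergence of a related MM algorithm to a Karush–Kuhn–Tucker point and compare its local rate with that of EM. The statistical guarantees of Balakrishnan et al. (2017) require a good starting value. For mixtures of i.i.d. observations, global convergence, bad local maxima and slow convergence under overfitting are studied by Xu, Hsu and Maleki (2016), Jin et al. (2016) and Dwivedi et al. (2020), respectively.

The closest results concern linear covariance models. Zwiernik et al. (2017) show that suitably started ascent succeeds when the number of independent replicates is a large multiple of the dimension. Busbib and Wiesel (2025) show that the population Toeplitz likelihood has no spurious stationary point, and extend this to sample covariance matrices close to the truth. A single series gives a sample covariance matrix of rank one, so neither result applies. Berg and Song (2023) and Song and Berg (2024) fit AR(1) mixtures by convex least squares and prove consistency under a spectral gap.

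Several ideas are borrowed. The telescoping in Theorem 2.1 is modeled on mirror descent (Nemirovski and Yudin, 1983). Inequality (7) is a sample analogue of the weak quasi-convexity of Hardt et al. (2018). The approximate low dimension of families of real exponentials is well known; see Hazan et al. (2017).

**Organization.** Section 2 gives the model and the regret inequality. Section 3 describes the likelihood up to the unit root. Section 4 counts EM iterations. Section 5 treats unimodality. Proofs are in Appendix A, with supporting lemmas in Appendices B and C.

## 2 Model and the EM update

We observe $y=\alpha_1+\dots+\alpha_K\in\mathbb R^T$, $T\ge2$, with independent $\alpha_k\sim\mathcal N(0,w_kV_k)$. The $V_k$ are known positive semidefinite matrices of ranks $n_k\ge1$, and their sum is positive definite. The *AR(1) sieve* is the case

$$V_k=R(\rho_k),\qquad R(\rho):=\big(\rho^{|t-t'|}\big)_{t,t'\le T},\qquad 0\le\rho_1<\dots<\rho_K<1 .$$

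Here $n_k=T$, and $R(0)=I$ is white noise. The eigenvalues of $R(\rho)$ lie between $(1-\rho)/2$ and $\min\{T,2/(1-\rho)\}$.

Put $\Sigma(w)=\sum_kw_kV_k$ and $\mathcal W=\{w\ge0:\Sigma(w)\succ0\}$. Maximizing the likelihood means minimizing

$$\mathcal L(\Sigma)=\log\det\Sigma+y'\Sigma^{-1}y,\qquad \mathcal L(w):=\mathcal L(\Sigma(w)). \tag{1}$$

A point $w\in\mathcal W$ is *stationary* if $\langle\nabla\mathcal L(w),w-v\rangle\le0$ for all $v\ge0$. Every local maximum of the likelihood is stationary, including those on the boundary.

With $g^m=\nabla\mathcal L(w^m)$, the EM iteration is

$$w_k^{m+1}=\frac1{n_k}\,\mathbb E_{w^m}\big[\alpha_k'V_k^{+}\alpha_k\mid y\big]=w_k^m-\frac{(w_k^m)^2}{n_k}\,g_k^m , \tag{2}$$

where $V_k^+$ is the pseudoinverse.

We assume that $y$ lies in the range of no singular $\Sigma(w)$, $w\ge0$. This excludes finitely many proper subspaces. Then $\mathcal L$ has compact sublevel sets in $\mathcal W$, and (2) preserves strict positivity (Lemma A.1). For a start $w^0>0$, the quantities

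$$\Delta:=\frac{\mathcal L(w^0)-\min_{\mathcal W}\mathcal L}{\min_kn_k},\qquad \Gamma:=\sup_{k,m}\frac{w_k^0\,(g_k^m)_+}{n_k}$$

are therefore finite.

**Theorem 2.1** (Regret inequality for EM)**.** *For every $w^0>0$ there are numbers $\pi_m\in[e^{-3\Delta},1]$ such that, for all $v\ge0$ and $M\ge1$,*

$$\sum_{m<M}\pi_m\langle g^m,w^m-v\rangle\le\sum_{k=1}^Kn_k\Big\{\frac{v_k}{w_k^0}+3\Delta+\log(1+M\Gamma)\Big\}. \tag{3}$$

*Moreover, for every $k$,*

$$\frac1{w_k^M}\le e^{3\Delta}\Big\{\frac1{w_k^0}+\frac1{n_k}\sum_{m<M}(g_k^m)_+\Big\}. \tag{4}$$

Let $B_M(v)$ be the right side of (3) multiplied by $e^{3\Delta}/M$. Then

$$\min_{m<M}\langle g^m,w^m-v\rangle\le B_M(v),\qquad B_M(v)\to0\quad(M\to\infty). \tag{5}$$

## 3 The likelihood up to the unit root

Let $\mathcal C_T$ be the cone of all matrices $\int R(\rho)\,dF(\rho)$, where $F$ is a nonzero finite measure on $[0,1-T^{-5}]$. Suppose $y\sim\mathcal N(0,\Sigma_*)$. Define the loss, the excess criterion and the slope by

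$$\begin{aligned}
S(\Sigma)&:=\operatorname{tr}(\Sigma^{-1}\Sigma_*)-\log\det(\Sigma^{-1}\Sigma_*)-T,\\
L(\Sigma)&:=\mathcal L(\Sigma)-\mathcal L(\Sigma_*),\\
G(\Sigma)&:=\langle\nabla\mathcal L(\Sigma),\Sigma-\Sigma_*\rangle .
\end{aligned}$$

Thus $S$ is twice the Kullback–Leibler divergence from the true law. By the chain rule, $S/(2T)$ is the average expected loss in log score when the fit is used for one-step forecasts of an independent copy of the series.

**Theorem 3.1** (Global slope inequality)**.** *For each $\eta\in(0,1)$ there are positive constants $c,C,T_0$, depending only on $\eta$, with the following property. If $T\ge T_0$ and $\Sigma_*\in\mathcal C_T$, then with probability at least $1-\eta$, simultaneously for all $\Sigma\in\mathcal C_T$,*

$$L(\Sigma)\ge c\,S(\Sigma)-C\log^2T, \tag{6}$$

$$G(\Sigma)\ge c\min\{L(\Sigma),T\}-C\log^2T. \tag{7}$$

**Corollary 3.2** (No bad local maxima)**.** *On this event, let $\hat\Sigma$ be a stationary point of $\mathcal L$ over any convex subset of $\mathcal C_T$ that contains $\Sigma_*$. Then, after enlarging $C$ and $T_0$,*

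$$S(\hat\Sigma)\le C\log^2T,\qquad \mathcal L(\hat\Sigma)-\inf_{\mathcal C_T}\mathcal L\le C\log^2T .$$

The corollary cannot be strengthened to unimodality.

**Proposition 3.3** (Local maxima exist)**.** *Let $y$ be standard white noise, and take the sieve $\{0,1-a/T\}$ with a sufficiently small fixed $a>0$. The probability that the likelihood has a non-global local maximum is bounded away from zero as $T\to\infty$.*

Davis and Dunsmuir (1996) found a similar phenomenon for moving averages with a root near one.

## 4 Iteration complexity of EM

### 4.1 An upper bound from every start

**Theorem 4.1** (Global guarantee)**.** *Take any AR(1) sieve in $[0,1-T^{-5}]$, and let $\Sigma_*=\Sigma(v)$. On the event of Theorem 3.1, for every start $w^0>0$ and every $M$ with $B_M(v)\le cT$,*

$$S\big(\Sigma(w^M)\big)\le C\big\{\log^2T+B_M(v)\big\}.$$

*The constants $c$, $C$ and $T_0$ depend only on $\eta$. The start may depend on the data.*

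We next let the truth lie off the grid and make the iteration count explicit.

**Assumption 4.2** (Fine grid and diffuse start)**.**

*(i) $y\sim\mathcal N(0,\Sigma_\circ)$, where $\Sigma_\circ=\int R\,dF_\circ$ for a fixed probability measure $F_\circ$ on $[0,1)$.*

*(ii) The grid satisfies $\rho_1=0$, $\rho_K\le1-T^{-5}$, $K\le T$ and*
$$h:=\max_k\frac{\rho_{k+1}-\rho_k}{1-\rho_{k+1}}=o(T^{-1/4}).$$
*Either $\rho_K=1-T^{-5}$, or $F_\circ$ is supported on $[0,\rho_K]$.*

*(iii) For a fixed $b>0$, the start satisfies $\sum_kw_k^0=1$, $\min_kw_k^0\ge b/K$ and $\Sigma(w^0)\succeq bI$.*

Part (i) allows long memory. For example, $F_\circ=\mathrm{Beta}(d,1-2d)$ gives fractionally integrated noise with parameter $d\in(0,1/2)$. Part (ii) holds for a grid that is geometric in $1-\rho$, with $T^{1/4}\log T\ll K\le T$. Part (iii) holds if half the weight is put on white noise and the rest is spread evenly. On a fixed boundary it also holds for equal weights.

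Write $S_\circ$ for the loss $S$ with $\Sigma_\circ$ in place of $\Sigma_*$.

**Theorem 4.3** (Upper bound)**.** *Under Assumption 4.2, for each $\eta>0$ there is $C=C(\eta,F_\circ,b)$ such that, for large $T$, with probability at least $1-\eta$,*

$$S_\circ\big(\Sigma(w^M)\big)\le C\Big\{\log^2T+\frac{KT\log T}{M}\Big\}\qquad\text{for all }M\ge CK\log T .$$

### 4.2 A lower bound

The factor $KT$ is unavoidable even with separated poles and a fixed boundary.

**Theorem 4.4** (Lower bound)**.** *In addition to Assumption 4.2, suppose that $F_\circ$ has finite support and that the grid is equally spaced on $[0,1-\delta_\star]$, for a fixed $\delta_\star\in(0,1)$. For each $\eta>0$ there is $c=c(\eta,F_\circ,b,\delta_\star)>0$ such that, for large $T$, with probability at least $1-\eta$,*

$$S_\circ\big(\Sigma(w^M)\big)\ge\frac{c\,KT}{(K+M)\log T}\qquad\text{for all }M\le KT/\log T .$$

The number of EM steps needed to reach loss $C\log^2T$ is thus between $cKT/\log^3T$ and $\lceil KT/\log T\rceil$. In particular, refining the sieve slows EM in proportion, up to logarithms.

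### 4.3 Convex steps

Far fewer steps suffice if each step may solve a convex program. The following scheme linearizes the log determinant, as in Wipf and Nagarajan (2007).

**Proposition 4.5** (Logarithmically many convex steps)**.** *In the setting of Theorem 4.1, replace (2) by*

$$w^{m+1}\in\arg\min_{w\in\mathcal W}\Big\{\operatorname{tr}\big(\Sigma(w^m)^{-1}\Sigma(w)\big)+y'\Sigma(w)^{-1}y\Big\}.$$

*On the same event, $S(\Sigma(w^M))\le C\log^2T$ for every start and all $M\ge C(\Delta+\log T)$.*

## 5 Unimodality and convergence to the maximizer

We return to general matrices $V_k$, now assumed linearly independent. Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Set

$$\mu:=\sup_{w\in\mathcal W}\ \sup_{0\ne H\in\operatorname{span}\{V_k\}}\frac{\|\Sigma(w)^{-1/2}H\Sigma(w)^{-1/2}\|}{\|\Sigma(w)^{-1/2}H\Sigma(w)^{-1/2}\|_F}.$$

A small $\mu$ means that every change of weights affects many directions of the data. Ekvall and Bottai (2025) use the same ratio to control normal approximations to the score.

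**Theorem 5.1** (General variance components)**.** *There are absolute constants $c,C>0$ with the following property. Let $y\sim\mathcal N(0,\Sigma(v))$ with $v\in\mathcal W$, and suppose $\mu^2K\log T\le c$. Then, with probability at least $1-T^{-K}$:*

1. *$\mathcal L$ has exactly one stationary point, the maximum likelihood estimator $\hat w$;*
2. *$w^m\to\hat w$ from every start $w^0>0$;*
3. *$S(\Sigma(w^M))\le C\{K\log T+B_M(v)\}$ whenever $B_M(v)\le c/\mu^2$.*

Both $v$ and $\hat w$ may have zero coordinates. Applied to error contrasts, the theorem covers restricted maximum likelihood. If $y$ consists of $n$ independent replicates, then $\mu^2\le1/n$, so the required number of replicates depends only logarithmically on their dimension.

**Corollary 5.2** (Fixed or shrinking boundary)**.** *For an AR(1) sieve in $[0,1-\delta_T]$, suppose $K^2\delta_T^{-5}\log T/T\to0$. If the truth lies in the sieve, or if Assumption 4.2(i)–(ii) holds, then conclusions 1 and 2 hold with probability tending to one.*

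## Conclusions

For AR(1) mixtures, local likelihood maximization attains a near-parametric rate, with no separation of poles and essentially no margin from the unit root. EM attains that rate from any positive start, but from a diffuse start it can take about $KT$ iterations. A factor $\log^2T$ remains between our two iteration bounds, and the sum-constrained iteration remains to be analyzed.

# A Proofs for main results

Throughout, $\ell(a):=a-1-\log a$ and $D:=\log^2T$. Constants $c,C$ may change from line to line.

**Lemma A.1** (EM is well defined)**.** *Sublevel sets of $\mathcal L$ are compact in $\mathcal W$, and $w^m>0$ implies $w^{m+1}>0$.*

*Proof.* Relabel so that $w_1\ge\dots\ge w_K$, and let $j$ be the least index with $V_1+\dots+V_j\succ0$. Then $\Sigma(w)\succeq cw_jI$. Choose $p$ in the kernel of $V_1+\dots+V_{j-1}$ with $p'y\ne0$. Since $y'\Sigma^{-1}y\ge(p'y)^2/p'\Sigma p\ge c/w_j$,
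$$\mathcal L(w)\ge\log(cw_1)+(T-1)\log(cw_j)+c/w_j .$$
On a sublevel set this bounds $w_j$ below, and then $w_1$ above. There are finitely many orderings, so compactness follows.

If $w_k^{m+1}=0$, then $\alpha_k=0$ almost surely given $y$. So $y$ is in the range of $\sum_{l\ne k}V_l$, and this matrix must be nonsingular. But then $\alpha_k$ has nonzero conditional covariance, a contradiction. □

*Proof of Theorem 2.1.* Put $z_k^m=w_k^{m+1}/w_k^m$ and $u_k^m=1/w_k^m$. Up to a constant, minus twice the EM $Q$-function is $\sum_kn_k(\log w_k+w_k^{m+1}/w_k)$. The usual EM inequality therefore gives
$$\mathcal L(w^m)-\mathcal L(w^{m+1})\ge\sum_kn_k\,\ell(z_k^m),\qquad\text{so}\qquad\sum_{m,k}\ell(z_k^m)\le\Delta .$$

For $z>0$ we have $0\le\log(z+1/z-1)\le3\ell(z)$. Indeed, $3\ell(z)-\log(z+1/z-1)$ vanishes at $z=1$, and its derivative
$$\frac{(z-1)(3z^2-4z+2)}{z(z^2-z+1)}$$
has the sign of $z-1$. Define $\pi_{-1}=1$ and
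$$\pi_m=\pi_{m-1}\big/\max_k(z_k^m+1/z_k^m-1).$$
Then $\pi_m$ is nonincreasing and at least $e^{-3\Delta}$.

Fix $k$ and drop it from the notation. By (2), $g^m/n=(1-z^m)u^m$. Hence
$$u^{m+1}=(z^m+1/z^m-1)u^m+g^m/n,$$
and so $\pi_mu^{m+1}\le\pi_{m-1}u^m+\pi_mg^m/n$. Summing over $m$ gives
$$0<\pi_{M-1}u^M\le u^0+\frac1n\sum_{m<M}\pi_mg^m .$$
This proves (4), and also $-\sum_{m<M}\pi_mg^mv\le nv/w^0$.

Next, $g^mw^m/n=1-z^m\le\log(u^{m+1}/u^m)$. Summation by parts and (4) give
$$\frac1n\sum_{m<M}\pi_mg^mw^m\le\max_{0\le m\le M}\log\frac{u^m}{u^0}\le3\Delta+\log(1+M\Gamma).$$
Add the two bounds and sum over $k$. □

**Whitening.** Let $\xi=\Sigma_*^{-1/2}y\sim\mathcal N(0,I)$. Let $A=\Sigma_*^{1/2}\Sigma^{-1}\Sigma_*^{1/2}$, with eigenvalues $a_0,\dots,a_{T-1}$. For symmetric $U$ put $Z(U)=\xi'U\xi-\operatorname{tr}U$. Direct calculation gives

$$S=\sum_j\ell(a_j),\qquad L=S+Z(A-I),\qquad G=\|(A-I)\xi\|^2+Z(A-I). \tag{8}$$

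For $s\in(0,1/16]$, split $a-1=x(a)+e(a)$ into a bounded part and a nonnegative part:

$$x(a)=\frac{a-1}{1+s(a-1)},\qquad e(a)=\frac{s(a-1)^2}{1+s(a-1)}=s\{1+s(a-1)\}\,x(a)^2. \tag{9}$$

Set $X=x(A)$, $E=e(A)$, $r=\|X\|_F$ and $q=\xi'E\xi$.

*Proof of Theorem 3.1.* Label the $a_j$ and define blocks as in Lemma B.2. We work on the event of Lemma C.2. Its constant $C_1$ does not depend on $s$, which is chosen in Step 1.

*Step 1: large eigenvalues.* Put $\theta=1/(16s^2)$ and $\tau=\sum_{a_j>\theta}a_j$. Let $P$ be the union of the blocks that contain an index with $a_j>\theta$. Eigenvalues in one block are comparable, so $|P|/s\le Cs\sum_Pa_j$ with $C$ absolute. For small $s$ this term can be absorbed into the left side of (17), which gives

$$\tau\le2C_1(q+D/s). \tag{10}$$

Fix $s=s(\eta)$ so small that (10) holds, $2C_1\le1/(4s)$, and $(\log\theta)/\theta\le1/(4C_1)$. From now on constants depend only on $\eta$.

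*Step 2: the slope controls $q$.* Define
$$G_s=q/s+Z(X)-\operatorname{tr}E .$$
By (8), $G-G_s=\xi'\{(A-I)^2+E-E/s\}\xi$. This is nonnegative, because $(1-s)e(a)/s\le(a-1)^2$.

By (16), both $|Z(X)|$ and $|Z(X^2)|$ are at most $r^2/8+CD$. Hence, by (9),
$$q/s\ge(1-s)\|X\xi\|^2\ge\tfrac34r^2-CD .$$
Also $e(a)\le x(a)^2/8$ for $a\le\theta$, and $e(a)\le a$ for $a>\theta$. So
$$\operatorname{tr}E\le r^2/8+\tau\le r^2/8+q/(4s)+CD .$$
These bounds give $G_s\ge3q/(4s)-r^2/4-CD\ge5q/(12s)-CD$. In summary,

$$G\ge G_s\ge q-CD,\qquad r^2+\tau\le C(q+D). \tag{11}$$

*Step 3: proof of (6).* We have
$$L=\sum_j\psi(a_j)+q+Z(X),\qquad\psi(a):=\ell(a)-e(a)=x(a)-\log a .$$
The derivative $\psi'(a)=(1-s+sa)^{-2}-1/a$ is negative on $(0,1)$. It is positive on $(1,(1-s)^2/s^2)$, an interval containing $\theta$. Moreover $\psi(1)=0$, $\psi''(1)=1-2s>0$, and $\psi/\ell\to1$ as $a\downarrow0$. Thus $\psi\ge c\ell$ on $(0,\theta]$.

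For $a>\theta$ we have $\psi(a)\ge-\log a\ge-a/(4C_1)$ and $\ell(a)\le a$. By (10),
$$\sum_j\psi(a_j)+q\ge c\sum_{a_j\le\theta}\ell(a_j)+\frac{\tau}{4C_1}-\frac Ds\ge cS-CD .$$
Finally $x^2\le C\ell$, so (16) gives $|Z(X)|\le C(\sqrt{SD}+D)$. This proves (6).

*Step 4: small eigenvalues.* We claim that

$$\min\{S,T\}\le C(r^2+\tau+D). \tag{12}$$

Eigenvalues $a_j\ge1/2$ contribute at most $Cr^2+\tau$ to $S$. Each other eigenvalue contributes at most $\log(1/a_j)$. Let $N$ be the number of $j\ge1$ with $a_j<1/2$, so that $N\le4r^2$. If $T\le2N+1$, then (12) holds. Otherwise, note that any $N+1$ positive indices include an $i$ with $a_i\ge1/2$, and apply (15) as follows.

- For $1\le j\le2N+1$, choose such an $i$ in $[N+1,2N+1]$. Then $\log(1/a_j)\le C+2\log\{(2N+1)/j\}$. These bounds sum to at most $C(N+1)$.
- For $j>2N+1$, choose $i$ in $[j-N,j]$. Then $\log(1/a_j)\le C$, and at most $N$ such indices have $a_j<1/2$.
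- For $j=0$, comparison with $a_1$ gives $\log(1/a_0)\le C\log T$.

This proves (12). Since $L\le S+q+|Z(X)|$, (11) and (12) yield $\min\{L,T\}\le C(q+D)$. Hence

$$G\ge G_s\ge c\min\{L,T\}-CD, \tag{13}$$

which contains (7). □

*Proof of Corollary 3.2.* Stationarity gives $G(\hat\Sigma)\le0$. For large $T$, (7) then forces $L(\hat\Sigma)\le CD$. Inequality (6) gives both $S(\hat\Sigma)\le CD$ and $\inf L\ge-CD$. □

*Proof of Proposition 3.3.* By Lemma B.1, the eigenvalues of $R=R(1-a/T)$ satisfy $\nu_0\asymp T$ and $\nu_j\asymp aT/j^2$ for $j\ge1$, with absolute constants. Let $\xi_j$ be the coordinates of $y$ in the eigenbasis. Write $\Sigma=\sigma^2(I+\lambda R)$ and minimize over $\sigma^2$. Up to a constant, this leaves
$$\Psi(\lambda)=\sum_j\log(1+\lambda\nu_j)+T\log\Big(1-\frac{Q(\lambda)}{\|y\|^2}\Big),\qquad Q(\lambda)=\sum_j\frac{\lambda\nu_j\,\xi_j^2}{1+\lambda\nu_j}.$$
Consider the event
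$$\xi_0^2\le\tfrac12,\qquad 4\le\frac{\xi_1^2}{\log(1/a)}\le5,\qquad\sum_{j\ge2}\frac{\xi_j^2}{j^2}\le2,\qquad 0.9\le\frac{\|y\|^2}{T}\le1.1 .$$
Its probability is bounded away from zero, by independence, Markov's inequality and the law of large numbers.

On this event, for small $a$ and large $T$, we have $Q\le1/3$ on $[0,1/\nu_0]$. Hence $\Psi\ge-1/2$ on that interval, and $\Psi(1/\nu_0)\ge\log2-1/2>0=\Psi(0)$. So $\Psi$ has a local minimum in $[0,1/\nu_0)$. It is not global, because
$$\Psi(1/\nu_1)\le C+\log(1/a)-\tfrac{2}{1.1}\log(1/a)<-1. \qquad\square$$

*Proof of Theorem 4.1.* By (5), some $m<M$ has $G(\Sigma(w^m))\le B_M(v)$. If $B_M(v)\le cT$ with $c$ small, then (7) gives $L(\Sigma(w^m))\le C\{B_M(v)+D\}$. EM is monotone, so the same bound holds at $w^M$. Apply (6). □

*Proof of Theorem 4.3.* *Approximation.* We have $\Sigma_\circ\succeq cI$ with $c=\frac12\int(1-\rho)\,dF_\circ>0$. Moving any mass above $1-T^{-5}$ to that point changes $\Sigma_\circ$ by at most $T^{-3}$ in norm. Now split the mass at each $\rho$ between its two neighboring poles by linear interpolation. Call the resulting weights $v$, and set $\Sigma_*=\Sigma(v)$.

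The symbol of $R(\rho)$ is the Poisson kernel $\phi(\rho,\omega)$, which is the value at $\rho$ of a positive harmonic function on the unit disc. Harnack's inequality and the interior derivative estimate give
$$|\partial_\rho^2\phi(\rho',\omega)|\le C\phi(\rho,\omega)/(1-\rho_{k+1})^2\qquad\text{for }\rho,\rho'\in[\rho_k,\rho_{k+1}].$$
So interpolation has relative error at most $Ch^2$, and
$$(1-\epsilon)\Sigma_\circ\preceq\Sigma_*\preceq(1+\epsilon)\Sigma_\circ,\qquad\epsilon=C(h^2+T^{-3})=o(T^{-1/2}).$$
By Pinsker's inequality, the two Gaussian laws are at total variation distance $o(1)$. We may therefore compute probabilities under $\Sigma_*$. Furthermore,
$$S_\circ(\Sigma)=S_\circ(\Sigma_*)+S(\Sigma)+\operatorname{tr}\{(\Sigma_\circ-\Sigma_*)(\Sigma^{-1}-\Sigma_*^{-1})\}.$$
The first term is $o(1)$. The last is at most $C\epsilon\sqrt T\,\|A-I\|_F=o(1)\{1+S(\Sigma)\}$. Thus $S_\circ\le2S+1$ for large $T$.

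*The starting value.* Work on the event of Theorem 3.1 at level $\eta/3$. Intersect it with $\{\|y\|^2\le3T/\eta\}$, which fails with probability at most $\eta/3$. Hadamard's inequality gives $\mathcal L(w^0)\le\|y\|^2/b\le CT$. Also $\mathcal L(\Sigma_*)\ge\log\det\Sigma_*\ge-CT$. By (6) and monotonicity,

$$\Delta\le C,\qquad S(\Sigma(w^m))\le CT\quad\text{for all }m. \tag{14}$$

Hence $\operatorname{tr}A\le CT$ along the iteration, and
$$g_k^m\le\operatorname{tr}\{\Sigma(w^m)^{-1}V_k\}\le\|V_k\|\,\|\Sigma_*^{-1}\|\operatorname{tr}A\le CT^2 .$$
So $\Gamma\le CT$. Since $\sum_kv_k/w_k^0\le K/b$, we obtain $B_M(v)\le CKT\log(MT)/M$. Because $K\le T$, this is at most $C(1+KT\log T/M)$. Theorem 4.1 completes the proof. □

*Proof of Theorem 4.4.* Keep $\Sigma_*$ and the event of the previous proof. Put $U_k=\Sigma_*^{-1/2}V_k\Sigma_*^{-1/2}$. Add the conditions $\|\xi\|^2\le2T$ and $\max_k|Z(U_k)|\le\sqrt{TD}$. They hold with probability tending to one, by Lemma C.1(i).

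All the $V_k$ have spectra in a fixed interval $[c,C]$. The eigenvalues of $A$ are therefore mutually comparable, and by (14) they stay in a fixed compact subset of $(0,\infty)$ along the iteration. With $f=(A-I)\xi$, (9) and (11) give
$$\|A-I\|_F^2+\|f\|^2\le C(q+D).$$
Write $q_m$ for the value of $q$ at $w^m$. Then
$$\begin{aligned}g_k^m&=\operatorname{tr}(AU_k)-(\xi+f)'U_k(\xi+f)\\&\le\operatorname{tr}\{(A-I)U_k\}-Z(U_k)-2f'U_k\xi\ \le\ C\sqrt{T(q_m+D)} .\end{aligned}$$
For $M\le KT/\log T$, (3) and (11) imply
$$\sum_{m<M}(q_m+D)\le C(KT\log T+MD)\le CKT\log T .$$
Insert these bounds in (4) and use the Cauchy–Schwarz inequality. For *every* $k$,
$$1/w_k^M\le C\big(K+\sqrt{MK\log T}\big)\le C\sqrt{K(K+M)\log T}.$$

Let $p(\rho)=\prod(\rho-\rho^\circ)^2=\sum_{t=0}^{n}p_t\rho^t$, where the product runs over the atoms $\rho^\circ$ of $F_\circ$. Then $\int p\,dF_\circ=0$ and $\sum_kp(\rho_k)\ge cK$. If $\gamma_M$ and $\gamma_\circ$ are the fitted and true autocovariances, then
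$$\sum_{t\le n}p_t\{\gamma_M(t)-\gamma_\circ(t)\}=\sum_kw_k^Mp(\rho_k)\ge c\sqrt{\frac{K}{(K+M)\log T}} .$$
Both covariance matrices have spectra in a fixed compact subset of $(0,\infty)$, so
$$S_\circ(\Sigma(w^M))\ge c\|\Sigma(w^M)-\Sigma_\circ\|_F^2\ge cT\sum_{t\le n}\{\gamma_M(t)-\gamma_\circ(t)\}^2 .$$
The last two displays and the Cauchy–Schwarz inequality prove the theorem. □

*Proof of Proposition 4.5.* Let $\Phi$ be the objective of the step taken at $\Sigma$, and let $\Sigma^{\rm new}$ be its minimizer. The matrix $\Sigma_s=(1-s)\Sigma+s\Sigma_*$ is feasible, and $\Sigma_*^{1/2}\Sigma_s^{-1}\Sigma_*^{1/2}=I+(1-s)X$. By concavity of $\log\det$,
$$\mathcal L(\Sigma^{\rm new})-\mathcal L(\Sigma)\le\Phi(\Sigma^{\rm new})-\Phi(\Sigma)\le\min\{0,\Phi(\Sigma_s)-\Phi(\Sigma)\}.$$
Moreover,
$$\Phi(\Sigma_s)-\Phi(\Sigma)=s\operatorname{tr}(X+E)-\xi'(sX+E)\xi=-sG_s .$$
By (13), $L$ falls by at least $cT$ per step while $L\ge T$. It then contracts by a fixed factor until $L\le CD$, and it never increases. Initially $L\le T\Delta$. Apply (6). □

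*Proof of Theorem 5.1.* Put $J=K\log T$ and $\Sigma_*=\Sigma(v)$. Since $\mu^2\ge1/T$, the hypothesis gives $J\le cT$. In particular $T$ is large when $c$ is small.

*Uniform bounds.* Let $\mathcal U$ consist of the nonzero matrices $A(w)-I$, for $w\in\mathcal W$, and $\Sigma_*^{-1/2}H\Sigma_*^{-1/2}$, for $H\in\operatorname{span}\{V_k\}$, each scaled to unit Frobenius norm. The matrix $A-I$ has the same eigenvalues as $\Sigma^{-1/2}(\Sigma_*-\Sigma)\Sigma^{-1/2}$. So $\|U\|\le\mu$ and $\|U^2\|_F\le\mu$ on $\mathcal U$.

Each of the two families has the form $P/\|P\|_F$, where $P$ is a matrix of polynomials of degree at most $T$ in $K$ variables. For the first family, take $P=(A-I)\det\Sigma$. The signs of the polynomials
$$P_{ij},\qquad P_{ij}^2-(l/T^3)^2\|P\|_F^2\quad(1\le l\le T^3)$$
determine $P/\|P\|_F$ to within $T^{-2}$ in Frobenius norm. Now $N\ge K$ polynomials of degree at most $d$ in $K$ variables have at most $(50dN/K)^K$ sign patterns (Matoušek, 2002, Theorem 6.2.1). So $\mathcal U$ has a $T^{-2}$-net of size $e^{CJ}$.

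Apply Lemma C.1(i) on this net with $u=CJ$, and extend to $\mathcal U$ using $\|\xi\|^2\le2T$. With probability at least $1-T^{-K}$,
$$|Z(U)|\le C\sqrt J,\qquad\big|\|U\xi\|^2-1\big|\le C(\mu\sqrt J+1/T)\le0.01\qquad\text{for all }U\in\mathcal U .$$

*Conclusion 3.* Let $\varrho=\|A-I\|_F$. By (8), $G\ge\varrho^2/2-CJ$. The inequality $\ell(a)\ge(a-1)^2/(2\max\{1,a\})$ gives $S\ge\varrho^2/\{2(1+\mu\varrho)\}$, and hence $\varrho\le\sqrt{2S}+2\mu S$. Therefore
$$|L-S|\le C\varrho\sqrt J\le S/2+CJ .$$
Also $S\le\varrho^2$ whenever $\mu\varrho\le1/2$.

By (5), some $m<M$ has $\varrho^2\le2B_M(v)+CJ\le1/(4\mu^2)$. At that iterate $L\le C\{B_M(v)+J\}$. Monotonicity carries this bound to $w^M$, and $S\le2L+CJ$ proves conclusion 3.

*Conclusions 1 and 2.* Stationary points have $G\le0$, and late iterates have $S\le CJ$. In both cases $\varrho\le C\sqrt J$. All these points therefore lie in the convex set
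$$\mathcal V=\{w\ge0:\|\Sigma_*^{-1/2}\Sigma(w)\Sigma_*^{-1/2}-I\|_F\le C_2\sqrt J\},$$
with $C_2$ absolute. If $c$ is small, then on $\mathcal V$ we have $\Sigma(w)\succ0$, $\|A-I\|\le0.01$ and $\mu\|(A-I)\xi\|\le0.01$.

Take a direction $H$ with $U=\Sigma_*^{-1/2}H\Sigma_*^{-1/2}\in\mathcal U$. On $\mathcal V$ we have $\|UA\xi\|\ge\|U\xi\|-\mu\|(A-I)\xi\|\ge0.98$. The second derivative of $\mathcal L$ along $H$ is thus
$$2\|A^{1/2}UA\xi\|^2-\operatorname{tr}(AUAU)\ge2(0.99)(0.98)^2-(1.01)^2>0 .$$
So $\mathcal L$ is strictly convex on $\mathcal V$. A minimizer exists by Lemma A.1, and conclusion 1 follows.

Restart EM at an index after which all iterates lie in $\mathcal V$. Convexity gives $\mathcal L(w^m)-\mathcal L(\hat w)\le\langle g^m,w^m-\hat w\rangle$. By (5) with comparator $\hat w$ and monotonicity, $\mathcal L(w^m)\downarrow\mathcal L(\hat w)$. Compactness and uniqueness give $w^m\to\hat w$. □

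*Proof of Corollary 5.2.* Every $\Sigma(w)$ has condition number at most $4\delta_T^{-2}$. Lemma B.4 therefore gives linear independence and $\mu^2\le CK\delta_T^{-5}/T$, so Theorem 5.1 applies. For a truth off the grid, use the total variation bound in the proof of Theorem 4.3. □

# B Geometry of the AR(1) cone

In this appendix all constants are absolute. For matrices, $\asymp$ refers to the positive semidefinite order. We fix one representing measure $F$ for each $\Sigma\in\mathcal C_T$.

**Lemma B.1** (A common approximate eigenbasis)**.** *In the discrete cosine basis, every $\Sigma\in\mathcal C_T$ satisfies $\Sigma\asymp\operatorname{diag}(d_0,\dots,d_{T-1})$, where*
$$d_j=\int\frac{\delta}{(j/T)^2+\delta^2+\delta/T}\,dF(\rho),\qquad\delta=1-\rho .$$
*Moreover $d_j\le d_i\le(j/i)^2d_j$ for $1\le i\le j$, and $d_1\le d_0\le T^5d_1$.*

*Proof.* Let $\mathcal E(p)=\sum_{t<T}(p_{t+1}-p_t)^2$. This form is diagonal in the cosine basis, with eigenvalues $4\sin^2(\pi j/2T)\asymp(j/T)^2$. The tridiagonal formula for $R(\rho)^{-1}$ reads
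$$(1-\rho^2)\,p'R(\rho)^{-1}p=\rho\,\mathcal E(p)+\delta^2\|p\|^2+\rho\delta(p_1^2+p_T^2).$$
We claim that the right side is comparable to $\mathcal E(p)+(\delta^2+\delta/T)\|p\|^2$. For $\delta\ge1/2$, both are comparable to $\|p\|^2$.

Let $\delta<1/2$ and $n=\min\{T,\lceil1/\delta\rceil\}$. Since $(p_t-p_1)^2\le n\mathcal E(p)$ for $t\le n$, averaging over such $t$ gives
$$\delta p_1^2\le2\delta\|p\|^2/n+2\delta n\,\mathcal E(p)\le2(\delta^2+\delta/T)\|p\|^2+4\mathcal E(p).$$
The same holds for $p_T$, which proves one direction. For the other, $\delta/T\le\delta^2$ if $\delta\ge1/T$. If $\delta<1/T$, then $\delta\|p\|^2/T\le2\delta p_1^2+2\mathcal E(p)$.

This proves the claim. Invert it, use $1-\rho^2\asymp\delta$, and integrate over $F$. The inequalities for the $d_j$ hold for each integrand. □

Partition $\{0,\dots,T-1\}$ into *blocks* $\{0\},\{1\},\{2,3\},\{4,\dots,7\},\dots$, merging an incomplete last block with its predecessor. There are at most $4T$ unions of blocks.

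**Lemma B.2** (Comparable eigenvalues)**.** *Let $\Sigma,\Sigma_*\in\mathcal C_T$ have sequences $d_j,d_j^*$. The eigenvalues of $A$ can be labeled so that $a_j\asymp d_j^*/d_j$. Consequently,*

$$\frac{a_i}{a_j}\le C\max\Big\{\frac ij,\frac ji\Big\}^2\quad(i,j\ge1),\qquad\frac{a_1}{a_0}\le CT^5 . \tag{15}$$

*In particular, eigenvalues in one block are comparable.*

*Proof.* The $a_j$ are the min–max values of $p'\Sigma_*p/p'\Sigma p$. Apply Lemma B.1 and the Courant–Fischer theorem. □

**Lemma B.3** (Cells and entropy)**.** *For large $T$, the matrices in $\mathcal C_T$ with diagonal entry in $[T^{-10},T^{10}]$ can be divided into at most $T^3$ cells, with $\Sigma_1\asymp\Sigma_2$ for any two members of a cell.*

*Fix a member $\Sigma_0$ of a cell. Let $|H|_{\rm op}$ and $|H|_F$ be the operator and Frobenius norms of $\Sigma_0^{-1/2}H\Sigma_0^{-1/2}$. In either norm, for $\varrho\ge1$ and $\epsilon\in(0,1)$, a subset of the cell with diameter at most $\varrho$ can be covered by $\exp\{CD\log^2(e/\epsilon)\}$ balls of radius $\epsilon\varrho$.*

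*Proof.* Group the matrices by the integers $\lfloor\log_2d_j\rfloor$ for $j=0,1,2,4,8,\dots$. The first two integers have $O(\log T)$ possible values each. Every later one has at most three values given its predecessor. This gives at most $CD\,3^{\log_2T}\le T^3$ cells. Comparability follows from Lemma B.1.

Cover $[0,1-T^{-5}]$ by the $O(\log T)$ intervals on which $2^{-i-1}\le1-\rho\le2^{-i}$. For each interval, the complex disc with the same center and three times the radius lies in the closed unit disc. There the entries of $R(\cdot)$ have modulus at most one. So $N$ terms of the Taylor series approximate every entry on the interval to within $2\cdot3^{-N}$.

Integrating over $F$, each $\Sigma\in\mathcal C_T$ has an approximant $\Sigma'$ in the span of the Taylor coefficients with
$$\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma^{-1/2}\|_F\le4T^63^{-N}.$$
With $N=\lceil C\log(T/\epsilon)\rceil$, the cell lies within $\epsilon/4$ of a linear space of dimension at most $CD\log(e/\epsilon)$. The volumetric covering bound in that space finishes the proof. □

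**Lemma B.4** (Spread of signed mixtures)**.** *Let $H=\sum_kc_kR(\rho_k)$, with distinct poles in $[0,1-\delta]$ and real $c_k$ not all zero. If $T\ge CK/\delta$, then $H\ne0$ and $\|H\|^2\le CK(\delta T)^{-1}\|H\|_F^2$.*

*Proof.* Let $\gamma_t=\sum_kc_k\rho_k^t$ for $t\ge0$. This sequence is nonzero. Put
$$f(z)=\sum_{t\ge0}\gamma_tz^t=\sum_k\frac{c_k}{1-\rho_kz},\qquad\beta(z)=\prod_k\frac{z-\rho_k}{1-\rho_kz}.$$
The function $f/\beta$ is analytic on $|z|\ge1$, including at infinity, and $|\beta|=1$ on the unit circle. Hence the mean square of $f/\beta$ on the circle $|z|=\lambda:=1+\delta/2$ is at most $\|\gamma\|_2^2$.

On that circle $|1-\rho_kz|\ge(1-\rho_k)/2$, so each factor of $\beta$ has squared modulus
$$1+\frac{(\lambda^2-1)(1-\rho_k^2)}{|1-\rho_kz|^2}\le11 .$$
Therefore $\sum_t\lambda^{2t}\gamma_t^2\le11^K\|\gamma\|_2^2$. For $N=\lceil C'K/\delta\rceil$ with $C'$ large, this gives
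$$\sum_{t\ge N}\gamma_t^2\le\tfrac12\|\gamma\|_2^2,\qquad\sum_{t\ge N}|\gamma_t|\le C\delta^{-1/2}\|\gamma\|_2 .$$
It follows that $\|H\|\le2\|\gamma\|_1\le C\sqrt{K/\delta}\,\|\gamma\|_2$. When $T\ge2N$, also $\|H\|_F^2\ge T\|\gamma\|_2^2/4$. □

# C Uniform bounds for Gaussian forms

We use two standard results.

**Lemma C.1** (Concentration and chaining)**.**

*(i) For symmetric $U$ and $u>0$,*
$$\mathbb P\big\{|Z(U)|>C(\sqrt u\,\|U\|_F+u\|U\|)\big\}\le2e^{-u}.$$

*(ii) Let $(Y_t)$ be a separable process, and let $\mathsf d_1,\mathsf d_2$ be semimetrics such that*
$$\mathbb P\big\{|Y_t-Y_{t'}|>\sqrt u\,\mathsf d_2(t,t')+u\,\mathsf d_1(t,t')\big\}\le2e^{-u}\qquad(u>0).$$
*Let $N\ge1$. Suppose that, for $i=1,2$ and all $\epsilon\in(0,1)$, the index set has $\mathsf d_i$-diameter at most $\varrho_i$ and is covered by $\exp\{N\log^2(e/\epsilon)\}$ balls of $\mathsf d_i$-radius $\epsilon\varrho_i$. Then, for any fixed $t_0$, with probability at least $1-e^{-N}$,*
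$$\sup_t|Y_t-Y_{t_0}|\le C(\varrho_2\sqrt N+\varrho_1N).$$

*Proof.* Part (i) is the Hanson–Wright inequality (Rudelson and Vershynin, 2013). Part (ii) is Theorem 3.5 of Dirksen (2015), with the chaining functionals bounded by entropy integrals. □

**Lemma C.2** (Uniform bounds on the cone)**.** *For each $\eta\in(0,1)$ there is $C_1=C_1(\eta)$ with the following property. Let $s\in(0,1/16]$, $T\ge T_0(\eta,s)$ and $\Sigma_*\in\mathcal C_T$. With probability at least $1-\eta$, for all $\Sigma\in\mathcal C_T$ and all unions of blocks $P$,*

$$|Z(X)|+|Z(X^2)|\le C_s(r\sqrt D+D), \tag{16}$$

$$\sum_{j\in P}a_j\le C_1\Big\{q+\frac{D+|P|}{s}\Big\}. \tag{17}$$

*Here $C_s$ depends only on $s$.*

*Proof.* In this proof $c$ and $C$ are absolute. Rescale so that $\Sigma_*$ has unit diagonal. Put $\Omega=A^{-1}$ and $A_s=\{(1-s)\Omega+sI\}^{-1}$. Then
$$A_s=I+(1-s)X,\qquad I-sX=A_s\Omega,\qquad\|A_s\|,\|X\|\le1/s,\qquad\|A_s\Omega^{1/2}\|\le s^{-1/2}.$$
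For $\Sigma_1,\Sigma_2$ in one cell, the resolvent identity gives

$$X_1-X_2=\big(A_{s,1}\Omega_1^{1/2}\big)\,\big\{\Omega_1^{-1/2}(\Omega_2-\Omega_1)\Omega_2^{-1/2}\big\}\,\big(\Omega_2^{1/2}A_{s,2}\big). \tag{18}$$

The operator and Frobenius norms of the middle factor are at most $C|\Sigma_1-\Sigma_2|_{\rm op}$ and $C|\Sigma_1-\Sigma_2|_F$, respectively.

Call $\Sigma$ *extreme* if it lies in no cell. Then all its $a_j$ are at most $T^{-3}$, or all are at least $T^3$. We work on the event $|\|\xi\|^2-T|\le\sqrt{TD}$, whose probability tends to one.

*Step 1: proof of (16).* For extreme $\Sigma$, the matrix $X$ is within $C_sT^{-3}$ in norm of $-I/(1-s)$ or of $I/s$. Then $r\ge\sqrt T/2$, and (16) follows.

Now fix a cell and an integer $n\ge1$, and consider the members of the cell with $r\le n$. We claim that they form a set of $|\cdot|_F$-diameter at most $Cn$.

For such a matrix, at most $4n^2$ eigenvalues $a_j$ lie outside $[1/2,2]$. Up to errors of rank at most $4n^2$, therefore, $\Omega-I$ has Frobenius norm at most $4n$, and $\Omega^{-1/2}$ has operator norm at most $\sqrt2$. For two such matrices,
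$$Y=\Omega_1^{-1/2}(\Omega_2-\Omega_1)\Omega_1^{-1/2}$$
is thus the sum of a matrix of Frobenius norm at most $16n$ and a matrix of rank at most $16n^2$. Also $\|Y\|\le C$, because both lie in one cell. Weyl's inequalities for singular values give $\|Y\|_F\le Cn$, which proves the claim.

By (18), $X$ and $X^2$ are $C_s$-Lipschitz functions of $\Sigma$ on the cell, in both norms. Apply Lemma C.1(i) at one point of the set. Then apply Lemma C.1(ii) with $\varrho_2=C_sn$, $\varrho_1=C_s$ and $N=CD$, using Lemma B.3. Outside an event of probability $Ce^{-D}$,
$$|Z(X)|+|Z(X^2)|\le C_s(n\sqrt D+D)$$
throughout the set. There are at most $T^3$ cells, and only $n\le\sqrt T/s+1$ is needed. A union bound proves (16) with probability tending to one.

*Step 2: test vectors.* Let $\mathcal T_P$ be the image under $\Sigma_*^{1/2}$ of the span of the cosine vectors indexed by $P$. Let $\hat y_j$ be the cosine coefficients of $y$. By Lemma B.1,
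$$\sum_{j\in P}\frac{\hat y_j^2}{d_j}\le C\sup\big\{(p'\xi)^2:p\in\mathcal T_P,\ p'\Omega p\le1\big\}.$$
For such $p$, write
$$p'\xi=s\,p'X\xi+\xi'(I-sX)p .$$
By the Cauchy–Schwarz inequality, the square of the first term is at most $s^2\xi'AX^2\xi$. This is at most $q$, since $s^2a\,x(a)^2\le e(a)$ by (9).

For extreme $\Sigma$ we have $\|A_s\Omega^{1/2}\|\le T^{-3/2}/s$. The second term is then at most $1$ in modulus for large $T$.

On a cell, regard the second term as a Gaussian process indexed by $(\Sigma,p)$. Here $p$ ranges over the $|P|$-dimensional ellipsoid $\{p\in\mathcal T_P:p'\Omega_0p\le C\}$, which contains all the required vectors. We have
$$\|(I-sX)p\|\le s^{-1/2}\|\Omega^{1/2}p\|,\qquad\|s(X_1-X_2)p\|\le Cs^{-1/2}|\Sigma_1-\Sigma_2|_{\rm op}\,\|\Omega_2^{1/2}p\| .$$
The second bound follows from (18), since $A_{s,2}$ commutes with $\Omega_2$.

So Lemma C.1(ii) applies with $\mathsf d_1=0$, $\varrho_2=Cs^{-1/2}$, $N=C(D+|P|)$ and base point $p=0$. Take a union bound over the cells and the sets $P$. With probability tending to one,

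$$\sum_{j\in P}\frac{\hat y_j^2}{d_j}\le C\Big\{q+\frac{D+|P|}{s}\Big\}\qquad\text{for all }\Sigma\text{ and }P. \tag{19}$$

*Step 3: no block of the data is too small.* By Lemma B.1, the vector with entries $\zeta_j=\hat y_j/\sqrt{d_j^*}$ has covariance at least $cI$. On a block of size $n$, the sum $\sum\zeta_j^2$ thus stochastically dominates $c\chi_n^2$. For $u<1$ we have $\mathbb P(\chi_n^2\le un)\le(eu)^{n/2}$. The block sizes are at least $1,1,2,4,\dots$, so for small $u$ these probabilities sum to at most $C\sqrt u$.

Choose $u=u(\eta)$ so that this sum is at most $\eta/2$. Outside the exceptional event, Lemma B.2 gives
$$\sum_{j\in P}\frac{\hat y_j^2}{d_j}=\sum_{j\in P}\frac{d_j^*}{d_j}\,\zeta_j^2\ge cu\sum_{j\in P}a_j$$
for all $\Sigma$ and $P$. Together with (19), this proves (17) with $C_1$ independent of $s$. □
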